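# Minimax Estimation of Tangent Spaces and Dimension from Noisy Sampled Curves

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the geometry of an unknown finite-dimensional manifold of Hölder curves. The data are $n$ curves, each measured at $m$ independent random times with independent errors of unknown common law and bounded variance. For the tangent space at a given point, we determine the minimax rate up to constants over classes of manifolds with integer smoothness $s\ge2$ and sufficiently large regularity bounds. The result covers every $n$ and every $m$ above a constant depending on the class. The rate has four phases, ranging from the noiseless rate to a power of $\log\log n/\log n$ for bounded $m$. We also show that a dimension known to be at most $\bar d\ge 2$ can be estimated uniformly consistently over such classes if and only if $m\ge\bar d$.

## 1. Introduction

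Functional data often vary along a few nonlinear directions, and can then be modelled as a sample from a low-dimensional manifold in a function space (Chen & Müller, 2012). Methods that exploit this structure usually begin by estimating the dimension and the tangent spaces. They must do so from discrete, noisy measurements.

We consider the sampling model of Lin & Yao (2021),
$$X^*_{ij}=X_i(T_{ij})+\zeta_{ij}\qquad(i=1,\dots,n;\ j=1,\dots,m).\tag{1}$$
The curves $X_i$ have Hölder smoothness $\nu$ and lie on an unknown $d$-dimensional manifold $\mathcal M\subset\mathcal L^2[0,1]$. As a step towards regression on $\mathcal M$, Lin and Yao smooth each curve and apply local principal components at a given $x\in\mathcal M$. Their Theorem 1 states that the dimension is estimated consistently as $m$ grows with $n$. It also gives the tangent space an error of order
$$\max\{m^{-\beta+\epsilon},\,n^{-1/(d+2)}\},\qquad \beta=\nu/(2\nu+1),\tag{2}$$
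for any $\epsilon>0$. They give no lower bound and leave bounded $m$ open.

For noiseless Euclidean data from a $C^s$ manifold, Aamari & Levrard (2019) showed that the optimal tangent rate is $n^{-(s-1)/d}$ up to logarithms. Their bounds under bounded normal noise do not match. Aizenbud & Sober (2021), Lim et al. (2021) and Chen et al. (2026) give upper bounds under other noise models. Genovese et al. (2012) and Capitao-Miniconi et al. (2023) study support recovery under additive noise, and Kim et al. (2019) study dimension estimation without noise.

For sampled curves, sharp transitions from sparse to dense designs are known for the mean (Cai & Yuan, 2011), principal components (Yan & Yao, 2026) and the mean of manifold-valued curves (Chang & Hu, 2026). A tangent space is different because it depends only on the curves near $x$, and the measurements do not reveal which curves these are.

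This article makes three contributions. First, under the conditions of Section 3 and for $m$ above a constant, we show that the minimax error for the tangent space is of order $k_*^{1-s}$, where
$$\Big(k_*^d+\frac{k_*^{\gamma}}m\Big)\Big(1+\frac{k_*}m\Big)^{k_*}=n,\qquad \gamma=d+2s+\frac s\nu.\tag{3}$$
Second, this determines how far (2) can be improved. If $(s-2)(d+2)\nu>1$, it can be improved by a power throughout this range of $(n,m)$. If $(s-2)(d+2)\nu<1$, in particular for $C^2$ manifolds, there are sampling rates at which no estimator attains (2) uniformly for small $\epsilon$. Third, we find the exact number of measurements per curve needed to estimate the dimension.

Several of our tools have precedents. Unbiased estimation of polynomial approximants goes back to Lepski et al. (1999) and Cai & Low (2011). The resolution $(m\log n)^{-1/2}$ occurs for binomial mixtures (Vinayak et al., 2019), and $\log\log n/\log n$ occurs in compactly supported deconvolution (Meister, 2007). We recover the noise law by the identity of Kotlarski (1967). Oscillating alternatives for manifolds were used by Genovese et al. (2012).

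## 2. Estimation of the Tangent Space

### 2.1 Step I: Coarse Coordinates

The procedure uses the parameters $(d,s,\nu,L)$ of the class in Section 3 and an odd integer $k$, which acts as an inverse bandwidth. It does not use the density $f_T$ of the times or the law of the errors. We write $\|\cdot\|$ for $\mathcal L^2$ and operator norms, and $\nu_1=\min(\nu,1)$.

Let $P_J$ be the orthogonal projection onto piecewise polynomials of degree less than $\lceil\nu\rceil$ on $J$ equal cells. Write $P_Ju=\int u(t)K_J(t)\,dt$, where $K_J(t)\in\mathcal L^2$. For a constant $J_0$, let $\mathbf e$ be the vector of the $p$ functions in an orthonormal basis of the range of $P_{J_0}$. Define
$$\mathcal Zu=(4L^2)^{-1}\int u\,\mathbf e\,f_T,\qquad Z(y)=\mathcal Z(y-x).$$
Lemma 1 shows that $|Z(y)|\asymp\|y-x\|$ on $\mathcal M$. A fixed number of linear functionals therefore suffices to locate a curve relative to $x$.

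With $R_{ij}=X^*_{ij}-x(T_{ij})$ and $J=\lceil k^{s/\nu}\rceil$, put
$$V_{ij}=\frac{R_{ij}\mathbf e(T_{ij})}{4L^2},\qquad W_i=\frac1{\lfloor m/2\rfloor}\sum_{j\le m/2}R_{ij}K_J(T_{ij}).$$
Given $X_i$, their means are $Z(X_i)$ and $P_J\{f_T(X_i-x)\}$.

### 2.2 Step II: Estimable Local Weights

We next construct a weight $w(y)$ concentrated on $\|y-x\|\lesssim1/k$. For each $g=w\,(kZ)^\alpha$ with $|\alpha|\le2s-2$, we estimate $g(X_i)$ by a statistic $[g]_i$ that uses the measurements with $j>m/2$. Put $A=2(s+d)$ and $c_0=1/(4pA)$. For odd $\ell$, let
$$q_\ell(u)=\frac{\sin(\ell\arcsin u)}{\ell u},\qquad \chi_\ell(u)=q_\ell\Big(2A\ell\sin\frac{u}{4LA\ell}\Big).$$
The function $q_\ell$ is an even polynomial of degree $\ell-1$.

*Case 1: $k\le c_0m$.* Take $w=\prod_{a\le p}q_k(Z_a)^A$. Then $g$ is a polynomial in $Z$ of degree at most $m/2$. Let $[g]_i$ be its U-statistic: replace the factors of each monomial by coordinates of distinct $V_{ij}$, and average over all choices.

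*Case 2: $c_0m<k\le m^2$.* Let $\ell$ be the smallest odd integer that is at least $\max(3,k/m)$. Let $k'$ be the largest odd integer that is at most $m/(4A)$. Take
$$Q(y)=\tfrac12\int\{1-\chi_\ell(y-x)\}f_T,\qquad w=q_{k'}(Q^{1/2})^{2A}.$$
This is a polynomial in $Q$ of degree at most $m/4$.

*Case 3: $k>m^2$.* Draw a constant number $N$ of independent uniform points $t_a$. With $D_a=\{t\in[0,1]:|t-t_a|\le(4Lk)^{-1/\nu_1}\}$, take
$$w(y)=\prod_{a\le N}\frac1{|D_a|}\int_{D_a}\chi_k(y-x)^Af_T.$$

In Cases 2 and 3, $g$ is a linear combination of products of at most $m/2$ factors, provided $m\ge m_0=4A+2N$. Each factor is a coordinate of $Z$ or an integral
$$\int_D\sum_rc_re^{\mathrm i\lambda_r(y-x)}f_T,\qquad|\lambda_r|\le1/(4L).$$
If $\varphi$ is the characteristic function of $\zeta$, this integral at $y=X_i$ is the conditional mean of
$$1(T_{ij}\in D)\sum_rc_re^{\mathrm i\lambda_rR_{ij}}/\varphi(\lambda_r).\tag{4}$$
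To obtain $[g]_i$, use a separate measurement for each factor, replace $\varphi(u)$ by $\hat\varphi(u)=\exp\int_0^u\hat\kappa$, and take the real part. Here $\hat\kappa(u)$ is the projection onto the disc of radius $2L$ of
$$\frac{\sum_i\delta_i\,\mathrm i(X^*_{i1}-X^*_{i2})e^{\mathrm iuX^*_{i1}}}{\sum_i\delta_i\,e^{\mathrm iuX^*_{i1}}},\qquad\delta_i=1(|T_{i1}-T_{i2}|\le n^{-1/2}),\tag{5}$$
and is zero if the denominator vanishes.

### 2.3 Step III: Local Polynomial Regression of the Curves

For $I\subset\{1,\dots,p\}$ of size $d$, let $\psi_I$ be the vector of monomials $(kZ_I)^\alpha$ with $1\le|\alpha|<s$. Put
$$\hat M_I=\frac{k^d}n\sum_i[w\psi_I\psi_I^T]_i,\qquad \hat b_I=\frac{k^d}n\sum_i[w\psi_I]_i\,W_i.$$
Choose $\hat I$ to maximize the smallest eigenvalue of $\hat M_I$, and let $\hat\eta=\hat M_{\hat I}^{-1}\hat b_{\hat I}$.

It remains to remove the design density. On the range of $P_J$, estimate $\Gamma=P_Jf_TP_J$ by $(nm)^{-1}\sum_{i,j}K_J(T_{ij})\otimes K_J(T_{ij})$, and clip the eigenvalues to $[1/L,L]$ to obtain $\hat\Gamma$. The basic estimate $\tilde\Pi$ is the orthogonal projection onto
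$$\operatorname{span}\{\hat\Gamma^{-1}\hat\eta_\alpha:|\alpha|=1\}.$$
If a step is undefined, or the span has dimension below $d$, return a fixed projection of rank $d$.

### 2.4 Tuning Parameter Selection

Write $S(k)=k^d+k^\gamma/m$ and $\Lambda(k)=k\log(1+k/m)$, so that (3) reads $S(k_*)e^{\Lambda(k_*)}=n$. For $a\ge1$,
$$S(ak)\ge a^dS(k),\qquad\Lambda(ak)\ge a\Lambda(k).\tag{6}$$
Also $1/4\le k_*\le n^{1/d}$. We take $k$ to be the largest odd integer not exceeding $c_1k_*$, for a small constant $c_1$.

To control the expected loss, we combine confidence sets as in Devroye et al. (2016). For each $j\le n$, compute the basic estimate on each of $j$ disjoint groups of $\lfloor n/j\rfloor$ curves, tuned to the group size. Let $\mathcal C_j$ consist of the rank-$d$ projections that lie within
$$r_j=C_1(2j)^{(s-1)/d}k_*^{1-s}$$
of more than half of these estimates. Choose $\hat\Pi$ in $\bigcap_{i=j}^n\mathcal C_i$ for the smallest $j$ at which this set is nonempty, and arbitrarily if there is no such $j$.

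The constants $J_0,N,c_1,C_1$ depend only on $(d,s,\nu,L)$. They are chosen to establish the rate, and we make no claim about practical performance.

## 3. Theoretical Properties

Fix an integer $s\ge2$, and numbers $\nu>0$ and $L\ge1$. Let $\mathcal M$ be a compact $d$-dimensional $C^s$ submanifold, possibly disconnected or with boundary. Let $\mu$ be the law of $X$ on $\mathcal M$, and let $\Pi$ be the projection onto $T_x\mathcal M$. As in Lin & Yao (2021), the point $x\in\mathcal M$ is given. We make the following assumptions on the sampling and the curves.

**(A1)** The $X_i$, $T_{ij}$ and $\zeta_{ij}$ are mutually independent, and identically distributed within each family. Moreover, $1/L\le f_T\le L$, $E\zeta=0$ and $E\zeta^2\le L$.

**(A2)** $\mathcal M$ is contained in the ball $\mathcal H$ of radius $L$ for the Hölder norm of order $\nu$. In particular, $|y(t)|\le L$ and $|y(t)-y(t')|\le L|t-t'|^{\nu_1}$ for $y\in\mathcal M$.

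The geometric assumptions are as follows.

**(B1)** $\mu\{y':\|y'-y\|\le r\}\ge r^d/L$ for all $y\in\mathcal M$ and $r\le1$.

**(B2)** $\mu\{y:\|y-x\|\le1/L,\ \Pi(y-x)\in B\}\le L\,\mathrm{Leb}(B)$ for Borel sets $B\subset T_x\mathcal M$.

**(B3)** There is a polynomial map $\Phi:T_x\mathcal M\to(T_x\mathcal M)^\perp$, whose homogeneous terms have degrees $2,\dots,s-1$ and norms at most $L$, such that
$$\|y-x-v-\Phi(v)\|\le L\|y-x\|^s\qquad\{y\in\mathcal M,\ v=\Pi(y-x)\}.$$

Every compact $C^s$ submanifold with a density bounded above and away from zero satisfies (B1)–(B3) for some $L$, at interior and boundary points alike. Assumption (A2) is a uniform version of the condition of Lin and Yao, who allow a random Hölder constant.

Let $\mathcal R(n,m)=\inf_{\hat\Pi}\sup E\|\hat\Pi-\Pi\|$. The supremum is over all models and points satisfying these five assumptions, and the estimator may depend on $x$. Constants $c,C>0$ depend only on $(d,s,\nu,L)$ and may change between occurrences.

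**Theorem 1.** *There is $m_0=m_0(d,s,\nu,L)$ such that, under (A1), (A2) and (B1)–(B3), the estimator of Section 2 satisfies $E\|\hat\Pi-\Pi\|\le Ck_*^{1-s}$ for all $n\ge1$ and $m\ge m_0$.*

**Theorem 2.** *If $L\ge L_0(d,s,\nu)$, then $\mathcal R(n,m)\ge ck_*^{1-s}$ for all $n,m\ge1$. This remains true when the times are known to be uniform and the errors standard normal.*

Consequently, for $L\ge L_0$, $m\ge m_0$ and $n\ge3$, we have $\mathcal R(n,m)\asymp h^{s-1}$ with $h$ as follows.

| Measurements per curve | $h$ |
|---|---|
| $m\ge n^{(\gamma-d)/d}$ | $n^{-1/d}$ |
| $n^{2/(\gamma-2)}\le m\le n^{(\gamma-d)/d}$ | $(nm)^{-1/\gamma}$ |
| $\log n\le m\le n^{2/(\gamma-2)}$ | $\{m\log(e+nm^{1-\gamma/2})\}^{-1/2}$ |
| $m\le\log n$ | $\log(e+m^{-1}\log n)/\log n$ |

Indeed, if $m\ge n^{2/(\gamma-2)}$, then $k_*^2\le m$ and $\Lambda(k_*)\le1$, which gives the first two rows. Otherwise $k_*^2\ge cm$, and (3) gives $\Lambda(k_*)\asymp\log(e+nm^{1-\gamma/2})$. Inverting $\Lambda$ gives the last two rows.

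We make three observations. First, the phases have different causes. The first is limited by the spacing of the curves on $\mathcal M$. The second is limited by the pooled number of measurements available to reconstruct the tangent functions. The last two are limited by uncertainty about where each curve lies.

Second, once $m\ge m_0$, consistency does not require $m$ to grow. For fixed $m$ the rate is $(\log\log n/\log n)^{s-1}$, whatever the values of $d$ and $\nu$.

Third, we can compare with (2). Let $\varrho=\max\{m^{-\beta},n^{-1/(d+2)}\}$. Then $n^{-1/d}$ and $m^{-1/2}$ are at most $\varrho^{1+c}$, and
$$(nm)^{-(s-1)/\gamma}\le\varrho^{\,1+\{(s-2)(d+2)-1/\nu\}/\gamma},$$
with equality when $m^\beta=n^{1/(d+2)}$. Thus $(s-2)(d+2)\nu>1$ implies $\mathcal R(n,m)\le C\varrho^{1+c}$ for all $m\ge m_0$. If $(s-2)(d+2)\nu<1$, then $\mathcal R(n,m)$ exceeds $\varrho$ by a power of $n$ when $m^\beta\asymp n^{1/(d+2)}$. This does not contradict Lin and Yao, whose statement concerns a fixed manifold, but it rules out a uniform version.

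For the dimension no distinguished point is needed. We replace (B2) and (B3) by the following condition, which again holds for some $L$ on every compact manifold with a density bounded away from zero.

**(B4)** There is an $L$-bi-Lipschitz map $\Psi:[0,1]^d\to\mathcal M$ such that $L\mu$ dominates the image of Lebesgue measure under $\Psi$.

**Theorem 3.** *Let $\bar d\ge2$, and consider all models with $1\le d\le\bar d$ that satisfy (A1), (A2), (B1) and (B4).*

*(a) If $m\ge\bar d$, some estimator satisfies $\operatorname{pr}(\hat d\ne d)\le Ce^{-cn}$ in every such model, with constants depending only on $(\bar d,\nu,L)$.*

*(b) If $m<\bar d$ and $L\ge L_0(\bar d,\nu)$, then for every $n$ each estimator has error probability at least $1/2$ in some such model.*

Since $k_*^{1-s}\ge n^{-(s-1)/d}$, substituting $\hat d$ preserves the rate of Theorem 1 when $d\le\bar d$ is unknown, (B4) also holds, and $m$ exceeds a constant.

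## 4. Examples

Let $g_1,\dots,g_{2d}$ be smooth functions of unit norm with disjoint supports in $(0,1/2)$. For $\theta\in(\mathbb R/2\pi\mathbb Z)^d$, put
$$y_\theta=\sum_{a\le d}(g_{2a-1}\cos\theta_a+g_{2a}\sin\theta_a).\tag{7}$$

*Example 1 (hidden dimension).* Use (7) with $\bar d$ angles. In one model $\theta$ is uniform on the torus. In the other it is uniform on the subtorus $\sum_a\theta_a=0$. Any $\bar d-1$ angles are independent and uniform in both models, and each measurement involves at most one angle. For $m<\bar d$ the data therefore have the same law, although the dimensions differ. This proves Theorem 3(b).

*Example 2 (hidden tangent space).* The constant $m_0$ in Theorem 1 must depend on $L$. Fix any $m$. Let $\mathbb T_0=\{y_\theta-y_0\}$, and let $\mathbb T_1$ be a copy built from $2d$ further functions. Take $m+1$ more smooth nonzero functions $g'_j$, with all supports disjoint. Draw independent fair bits $\omega_1,\dots,\omega_{m+1}$, and let $X$ be $\sum_j\omega_jg_j'$ plus a uniform point of $\mathbb T_\pi$. In one model $\pi$ is the parity of $\sum_j\omega_j$, and in the other it is the opposite parity.

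Both manifolds are disjoint unions of tori and satisfy the assumptions for some $L$. Their tangent spaces at $x=0$ are orthogonal. Any $m$ times miss the support of some $g_j'$, so the data have the same law in both models. Hence $\mathcal R(n,m)\ge1/2$ for every $n$.

*Example 3 (common grid).* Random times are essential to Theorem 1. Suppose instead that $T_{ij}=j/m$. In the family (S.9) below, take $J=m$ and $k=\lceil m^{\nu/s}\rceil$. The perturbations vanish on the grid, so for $L\ge L_0$ the minimax risk is at least $cm^{-\nu(s-1)/s}$ for every $n$.

## Supplementary Material

Write $\rho=\|y-x\|$ and $\tau=(1+k\rho)^{-d-1}$, evaluated at $y=X$ inside expectations. Write $\Lambda=\Lambda(k)$ and $P_J^\perp=\mathrm{Id}-P_J$. Assumptions (A2), (B2) and (B3) give, for $y\in\mathcal M$,
$$\|P_J^\perp(y-x)\|\le CJ^{-\nu},\qquad E\tau\le Ck^{-d},\qquad\|y-x-\Pi(y-x)\|\le C\rho^2.\tag{S.1}$$
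Also $\rho\le2L$, $|Z|\le1/2$ and $\|K_J(t)\|^2\le CJ$. By (B1), for $r\le1$ the manifold is covered by at most $L(2/r)^d$ closed balls of radius $r$ centred in $\mathcal M$.

### S.1 Geometry of the Curves

**Lemma 1.** *There are constants $J_0$ and $c_*>0$ such that every $u\in T_x\mathcal M\cup(\mathcal M-x)$ satisfies*
$$c\|u\|\le|\mathcal Zu|\le C\|u\|,\qquad\mathrm{Leb}\{t:|u(t)|\ge c_*\|u\|\}\ge c_*.$$

*Proof.* For $r\le1/L$, the set $\{\Pi(y-x):\rho\le r\}$ lies in a ball of radius $r$. By (B1) and (B2) it has volume at least $r^d/L^2$, so it is not contained in any slab of width $cr$. Applying this in the top singular direction of $P_J^\perp\Pi$ gives
$$cr\|P_J^\perp\Pi\|\le\sup_{\rho\le r}\|P_J^\perp\Pi(y-x)\|\le C(J^{-\nu}+r^2).$$
For large $J$, take $r=J^{-\nu/2}$ to obtain $\|P_J^\perp\Pi\|\le CJ^{-\nu/2}$. By (S.1),
$$\|P_J^\perp(y-x)\|\le C\min(J^{-\nu},J^{-\nu/2}\rho+\rho^2)\le CJ^{-\nu/2}\rho.$$
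Choose $J_0$ so that $\|P_{J_0}^\perp u\|\le\|u\|/(2L^2)$ for all $u$ in the statement. Then
$$\|P_{J_0}(f_Tu)\|\,\|u\|\ge\langle f_Tu,P_{J_0}u\rangle\ge\|u\|^2/(2L).$$
This proves the lower bound on $|\mathcal Zu|$, and the upper bound is immediate. Finally,
$$\tfrac34\|u\|^2\le\langle u,P_{J_0}u\rangle\le C\|u\|_{\mathcal L^1}\|u\|,$$
and the Paley–Zygmund inequality gives the last claim. ∎

Point evaluation need not be Lipschitz on $\mathcal M$. The next lemma shows that a bounded number of random evaluations still controls the distance to $x$.

**Lemma 2.** *For a sufficiently large constant $N$, with probability at least $0.99$,*
$$\max_{a\le N}|y(t_a)-x(t_a)|\ge c_*\rho/16\quad\text{for all }y\in\mathcal M.$$

*Proof.* Fix representatives of a basis of $T_x\mathcal M$. The sets $\{t:|v(t)|\ge c_*\}$, for unit tangent vectors $v$, have Vapnik–Chervonenkis dimension bounded in terms of $d$. Let $\mathcal E$ be the event that each of them contains at least $c_*N/2$ of the $t_a$. By Lemma 1, $\operatorname{pr}(\mathcal E)\to1$ as $N\to\infty$, uniformly over the class.

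Let $\mathcal M_j=\{y\in\mathcal M:2^{-j-1}<\rho\le2^{-j}\}$, which is empty for $j<-C$. On $\mathcal H$ we have $\|y-y'\|_\infty\le C\|y-y'\|^{2\nu_1/(2\nu_1+1)}$. Hence $\mathcal M_j$ contains a supremum-norm net of radius $c_*2^{-j}/16$ with at most $C2^{Cj}$ elements. Call a net point *bad* if $\max_a|y(t_a)-x(t_a)|<c_*\rho/4$.

For large $j$, write $y-x=v+u$ with $v=\Pi(y-x)$, so that $\|v\|\ge\rho/2$ and $\|u\|\le C\rho^2$. If $y$ is bad and $\mathcal E$ occurs, then $|u(t_a)|\ge c_*\rho/4$ for at least $c_*N/2$ indices. By Markov's inequality, this has probability at most
$$2^N(C4^{-j})^{c_*N/2}\le2^{-jc_*N/2}\qquad(j\ge j_0),$$
where $j_0\ge1$ does not depend on $N$. For $j<j_0$, a net point is bad with probability at most $(1-c_*)^N$, by Lemma 1.

The sum of these bounds over all net points tends to zero as $N\to\infty$. If no net point is bad, the conclusion follows. ∎

### S.2 The Weights and the Noise Law

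**Lemma 3.** *Let $k$ be odd and $|u|\le1$.*

*(a) $|q_k(u)|\le\min\{1,(k|u|)^{-1}\}$, and $q_k(u)\ge1/2$ for $|u|\le1/k$. The absolute values of the coefficients of $q_k$ sum to at most $3^k$.*

*(b) If $k\ge3$, then $1-q_k(u)\asymp\min(1,k^2u^2)$.*

*(c) If $|u|\le1/2$, then $|q_k^{(r)}(u)|\le3(11k)^r/(1+k|u|)$ for all $r\ge0$.*

*Proof.* Put $u=\sin\vartheta$ with $|\vartheta|\le\pi/2$. Part (a) follows from $q_k=\sin(k\vartheta)/(k\sin\vartheta)$ and the recurrence for the Chebyshev polynomial $\pm kuq_k(u)$.

For (b), use $1-q_k=2k^{-1}\sum_{|j|<k/2}\sin^2(j\vartheta)$ when $k|\vartheta|\le\pi$. Otherwise $k|u|>2$, and (a) applies.

For (c), it suffices to consider $1\le r\le k$. The complex disc $|z-u|\le r/(4k)$ lies in $|z|\le3/4$, where the derivative of $\arcsin$ is bounded by 2. Since $|\sin z|\le e^{|\operatorname{Im}z|}\min(1,|z|)$, on this disc
$$|q_k(z)|\le e^{r/2}\min\{2,(k|z|)^{-1}\}\le3e^r/(1+k|u|).$$
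Cauchy's inequality completes the proof. ∎

**Lemma 4.** *In Cases 1 and 2, and with probability at least $0.98$ over the $t_a$ in Case 3,*
$$0\le w\le C(1+k\rho)^{-A}\ \text{ on }\mathcal M,\qquad\mu(\rho\le1/k,\ w\ge c)\ge ck^{-d}.\tag{S.2}$$

*Proof.* Case 1 follows from Lemmas 1 and 3(a), and (B1).

For $|u|\le2L$, the argument of $q_\ell$ in $\chi_\ell(u)$ has modulus between $|u|/(4L)$ and $|u|/(2L)$. In Case 2, Lemmas 1 and 3(b) therefore give
$$c\min(1,\ell^2\rho^2)\le Q\le\min(1,C\ell^2\rho^2).$$
Since $k'\asymp m$ and $m\ell\asymp k\le m^2$,
$$w\le C\{1+\min(m,k\rho)\}^{-2A}\le C(1+k\rho)^{-A}.$$
Also $w\ge c$ for $\rho\le c/k$, so (B1) gives the second claim.

In Case 3, $y-x$ differs on $D_a$ from its value at $t_a$ by at most $1/(2k)$. On the event of Lemma 2, one factor of $w$ is thus at most $C(1+k\rho)^{-A}$, and the others are at most $L$.

If $\rho\le c'/k$, then $\max_a|y(t_a)-x(t_a)|>1/(2k)$ has probability at most $4Nc'^2$. Choose $c'$ to make this $1/200$. By Fubini's theorem and Markov's inequality, with probability at least $0.99$ the maximum is at most $1/(2k)$ on half the mass of $\{\rho\le c'/k\}$. There $w\ge(2^AL)^{-N}$. ∎

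**Lemma 5.** *Under (A1) and (A2), the law of two measurements determines $\varphi$ on $|u|\le1/(4L)$. On this interval $|1/\hat\varphi|$ and $|1/\varphi|$ are at most 2, and $E\sup|1/\hat\varphi-1/\varphi|^2\le Cn^{-c}$.*

*Proof.* On this interval $|\varphi|\ge3/4$, and $\kappa=\varphi'/\varphi$ has modulus at most $2L$. Divide the numerator and denominator of (5) by $nE\delta_1\ge cn^{1/2}$. Both then have variance at most $Cn^{-1/2}$.

The mean of the denominator is within $1/2$ of 1, because $E(|X^*_{11}|\mid T_{11},T_{12})\le2L$. Independence and $E\zeta=0$ give
$$E\{\delta_1\mathrm i(\zeta_{11}-\zeta_{12})e^{\mathrm iuX^*_{11}}\}=\kappa(u)E(\delta_1e^{\mathrm iuX^*_{11}}).$$
Since $\delta_1|X_1(T_{11})-X_1(T_{12})|\le Ln^{-\nu_1/2}$, the ratio of the means is $\kappa(u)+O(n^{-\nu_1/2})$. This identifies $\kappa$, and hence $\varphi$.

Chebyshev's inequality and the truncation give $E|\hat\kappa(u)-\kappa(u)|^2\le Cn^{-c}$ uniformly in $u$. Integrating and exponentiating proves the remaining claims. ∎

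### S.3 Proof of Theorem 1

We first show that $\|\tilde\Pi-\Pi\|\le C_1k_*^{1-s}$ with probability at least $3/4$. The loss is at most 1, so we may assume that $k$ exceeds any given constant. In Case 3, we condition on points $t_a$ for which (S.2) holds. Put
$$M_I=k^dE(w\psi_I\psi_I^T),\qquad b_I=k^dE[w\psi_IP_J\{f_T(X-x)\}].$$
Let $B_I:T_x\mathcal M\to\mathbb R^d$ be the restriction of the coordinates $\mathcal Z_I$.

*Choice of coordinates.* By Lemma 1 and the Cauchy–Binet formula, some $I$ has $\|B_I^{-1}\|\le C$. On $\{\rho\le1/k\}$,
$$kZ_I=kB_I\Pi(y-x)+O(1/k).$$
On this event the leading term is bounded and has subprobability density at most $Ck^{-d}$, by (B2).

Consider polynomials of degree below $s$ with unit coefficient vector. By compactness, the volume of the part of a fixed ball where such a polynomial has modulus at most $2\varepsilon$ tends to zero with $\varepsilon$, uniformly over the polynomials. Hence, for a small constant $\varepsilon$ and every unit vector $a$, we have $|a^T\psi_I|\ge\varepsilon$ on half the mass of the set in (S.2). It follows that $\lambda_{\min}(M_I)\ge c_2$ for a constant $c_2>0$.

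Call $I$ *admissible* if $\lambda_{\min}(M_I)\ge c_2/2$. For admissible $I$ and a unit vector $a\in\mathbb R^d$, (S.1) and (S.2) give
$$c_2/2\le k^dE\{w(ka^TZ_I)^2\}\le C\|B_I^Ta\|^2+Ck^{-2}.$$
So $\|B_I^{-1}\|\le C$ for every admissible $I$.

*Bias.* Fix an admissible $I$. By (B3), $v=\Pi(y-x)$ satisfies
$$v=B_I^{-1}Z_I-B_I^{-1}\mathcal Z_I\Phi(v)+O(\rho^s).$$
Start from $v=B_I^{-1}Z_I+O(\rho^2)$. Each substitution into this identity gains one order, up to order $s$. Therefore, uniformly on $\mathcal M$,
$$y-x=\sum_{1\le|\alpha|<s}v_\alpha Z_I^\alpha+O(\rho^s),\qquad\|v_\alpha\|\le C.\tag{S.3}$$
The $v_\alpha$ with $|\alpha|=1$ are the columns of $B_I^{-1}$. They form a basis of $T_x\mathcal M$ with singular values between $c$ and $C$.

Let $\eta_I$ have entries $k^{-|\alpha|}P_J(f_Tv_\alpha)$, so that $\|\eta_I\|\le C/k$. Since $w|\psi_I|(\rho^s+k^{-s})\le Ck^{-s}\tau$, (S.3) gives
$$\|b_I-M_I\eta_I\|\le Ck^{-s}.\tag{S.4}$$
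Next apply $P_J^\perp$ to (S.3). The left side becomes $O(J^{-\nu})=O(k^{-s})$. Multiplying by $k^dw\psi_I$, integrating and inverting $M_I$ gives
$$\|P_J^\perp v_\alpha\|\le Ck^{1-s}\qquad(|\alpha|=1).\tag{S.5}$$

*Stochastic error in Case 1.* Condition on one curve, and relabel its available vectors as $V_1,\dots,V_{m'}$, where $m'=\lceil m/2\rceil$. For a polynomial $g$ of degree at most $m'$,
$$[g]=\sum_{r=0}^{m'}\frac1{r!}\binom{m'}r^{-1}\sum_{j_1<\dots<j_r}D^rg(Z)(V_{j_1}-Z,\dots,V_{j_r}-Z).$$
Indeed, both sides are symmetric, are affine in each $V_j$, and agree on the diagonal. The summands are conditionally orthogonal. Since $E(|V_j|^2\mid X)\le C$ and $(m'-r)!/m'!\le(e/m')^r$,
$$\operatorname{var}([g]\mid X)\le\sum_{r\ge1}\frac{(C/m)^r}{r!}\|D^rg(Z)\|^2.$$
For $g=w(kZ)^\alpha$ with $|\alpha|\le2s-2$, Lemmas 1 and 3(c) and the Leibniz rule give $\|D^rg(Z)\|\le C(Ck)^r\tau^2$ for all $r\ge0$. In Case 1, $k^2/m\le2\Lambda$. Hence
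$$\operatorname{var}([g]\mid X)\le C\tau^4\frac{k^2}me^{C\Lambda},\qquad E([g]^2\mid X)\le C\tau^4e^{C\Lambda}.\tag{S.6}$$

Given $X$, the statistic $W$ is independent of $[g]$. Its mean has norm at most $C\rho$, and its total variance is at most $CJ/m$. The conditional mean of
$$\Delta=[w\psi_I]W-[w\psi_I\psi_I^T]\eta_I$$
has norm at most $Ck^{-s}\tau$, by (S.3). Using (S.6), $\tau\rho\le1/k$ and $\|\eta_I\|\le C/k$, we obtain
$$E(\|\Delta\|^2\mid X)\le C\tau^2(k^{-2s}+e^{C\Lambda}J/m).$$
Put $\varepsilon_n=S(k)e^{C\Lambda}/n$. Averaging over the curves and using (S.4) gives
$$E\|\hat M_I-M_I\|^2\le C\varepsilon_n,\qquad E\|\hat b_I-\hat M_I\eta_I\|^2\le Ck^{-2s}(1+\varepsilon_n).\tag{S.7}$$
The first bound holds for every $I$. By (6), $\varepsilon_n\le c_1^d$ when $c_1$ is small.

*Stochastic error in Cases 2 and 3.* Now $\Lambda\ge ck$ and $m\le Ck$, so fixed powers of $k$, $m$ and $J$ are at most $e^{C\Lambda}$. By Lemma 3(a), the moduli of the Fourier coefficients of $\chi_\ell$ sum to at most $(6A\ell)^\ell$.

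Expand the estimate of $w$ into products of exponentials and indicators. In Case 2, the moduli of its coefficients sum to at most $(C\ell)^{C\ell m}$. In Case 3 they sum to at most $(Ck)^{Ck}$. Both bounds are at most $e^{C\Lambda}$, because $\ell\asymp k/m$ in Case 2 and $k/m>k^{1/2}$ in Case 3.

With the true $\varphi$ in (4), $\hat M_I$ and $\hat b_I$ are therefore unbiased for $M_I$ and $b_I$, with variances at most $e^{C\Lambda}/n$. Replacing $\varphi$ by $\hat\varphi$ changes each estimate of $w$ by at most $e^{C\Lambda}\sup|1/\hat\varphi-1/\varphi|$. Lemma 5 and the Cauchy–Schwarz inequality yield
$$k^s\big(E\|\hat M_I-M_I\|+E\|\hat b_I-b_I\|\big)\le e^{C\Lambda}n^{-c}\le n^{-c/2}.\tag{S.8}$$
The last step uses $\Lambda\le c_1\log n$ with $c_1$ small. Since $n\ge(k/c_1)^d$, the right side can be made smaller than any given constant.

*Conclusion.* Choose $c_1$ so that $\max_I\|\hat M_I-M_I\|\le c_2/4$ with probability at least $0.9$. On this event, $\hat I$ is admissible and $\|\hat M_{\hat I}^{-1}\|\le C$.

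The operator $\Gamma$ and its empirical version are block diagonal, with one block for each cell. Each block has mean squared Frobenius error at most $CJ/(nm)$. Clipping is the Frobenius projection onto a convex set containing the true block, so it cannot increase this error. Thus
$$E\|(\hat\Gamma-\Gamma)P_Jv_\alpha\|^2\le CJ/(nm)\le Ck^{-2s}.$$
By this bound, (S.4), (S.7), (S.8) and Markov's inequality, with probability at least $0.9$ both $\hat b_I-\hat M_I\eta_I$ and $(\hat\Gamma-\Gamma)P_Jv_\alpha$ are $O(k^{-s})$ for all admissible $I$.

On the intersection of these events, $\|\hat\eta-\eta_{\hat I}\|\le Ck^{-s}$. For $|\alpha|=1$, (S.5) then gives
$$k\hat\Gamma^{-1}\hat\eta_\alpha=\hat\Gamma^{-1}\Gamma P_Jv_\alpha+O(k^{1-s})=v_\alpha+O(k^{1-s}).$$
The $v_\alpha$ form a well-conditioned basis, so $\|\tilde\Pi-\Pi\|\le C_1k_*^{1-s}$. Including the event of Lemma 4, the failure probability is at most $0.22$.

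By (6), replacing $n$ by $\lfloor n/j\rfloor$ divides $k_*$ by at most $(2j)^{1/d}$. Hoeffding's inequality therefore gives $\operatorname{pr}(\Pi\notin\mathcal C_j)\le e^{-j/8}$. Since $\mathcal C_j$ has diameter at most $2r_j$,
$$\operatorname{pr}(\|\hat\Pi-\Pi\|>2r_j)\le\sum_{i\ge j}e^{-i/8}.$$
Summation gives $E\|\hat\Pi-\Pi\|\le Ck_*^{1-s}+Ce^{-n/8}\le Ck_*^{1-s}$. ∎

### S.4 Proof of Theorem 2

*The family.* Let the times be uniform, the errors standard normal, and $\theta$ uniform on the torus. Fix a smooth function $\phi$ of unit norm supported in $(0,1)$, and put
$$\phi_j(t)=(2J)^{1/2}\phi\{2J(t-\tfrac12)-j+1\}\qquad(j=1,\dots,J).$$
Let $k$ and $J$ be positive integers with $J\le k^{s/\nu}$. Let $G$ be a smooth function on the torus such that
$$|G|\le1,\quad G(0)=0,\quad\nabla G(0)=(k,0,\dots,0),\quad\|D^rG\|\le Ck^r\ \ (r\le s).$$
For $\omega\in\{-1,1\}^J$, define
$$X=y_\theta+k^{-s}G(\theta)\phi_\omega,\qquad\phi_\omega=J^{-1/2}\sum_j\omega_j\phi_j.\tag{S.9}$$

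The function $\phi_\omega$ is bounded by $C$ and has Hölder norm at most $CJ^\nu\le Ck^s$. The map $\theta\mapsto X$ has uniformly bounded derivatives up to order $s$, and it is a graph over the fixed torus (7). These bounds do not involve $L$. By the inverse function theorem, the assumptions hold at $x=y_0$ for $L\ge L_0(d,s,\nu)$.

The tangent space is spanned by $g_2+k^{1-s}\phi_\omega$ and $g_4,g_6,\dots,g_{2d}$. Applying the projections to $g_2$ shows that
$$\|\Pi_\omega-\Pi_{\omega'}\|\ge k^{1-s}\,\#\{j:\omega_j\ne\omega'_j\}/J.$$
Let $H^2$ be the largest squared Hellinger distance between the laws of one curve's measurements under sign vectors that differ in a single coordinate $j$. By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), the risk is at least $ck^{1-s}$ whenever $nH^2\le1/4$.

We shall choose $G$ and $J$ so that, for every $k$ above a constant,
$$H^2\le Ce^{-c\Lambda(k)}/S(k).\tag{S.10}$$
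By (6), the choice $k=\lceil C'k_*\rceil$ with $C'$ large then proves the theorem.

*Reduction.* Condition on the times $T_1,\dots,T_m$. The measurements in $(1/2,1)$ reduce to
$$Y_i=\omega_iu_iG(\theta)+\xi_i,\qquad u_i^2=\frac{k^{-2s}}J\sum_l\phi_i(T_l)^2\qquad(i\le J),$$
with independent standard normal $\xi_i$. Here $Eu_i^2=mk^{-2s}/J$, and always $\sum_iu_i^2\le Cmk^{-2s}$.

The other measurements give each $\cos\theta_a$ and $\sin\theta_a$ with an independent Gaussian error of precision at most $\lambda=Cm$. Raising all these precisions to $\lambda$ can only increase $H^2$. Denote the resulting observations by $U=(U_1,\dots,U_d)$, where $U_a\in\mathbb R^2$.

*The case $\Lambda\le1$.* Take $J=\lfloor k^{s/\nu}\rfloor$ and $G(\theta)=G_0(k\theta)$, with $G_0$ supported in the unit ball. Revealing $\theta$ gives
$$H^2\le E\min(2,u_j^2G^2)\le Ck^{-d}\min(1,mk^{-2s}/J)\le C/S(k),$$
which is (S.10).

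*The case $\Lambda>1$.* Now $m<k^2$, so $\sum_iu_i^2\le Ck^{-2}\le1$. Put $\ell=\lceil k/\Lambda\rceil\le k$ and
$$G(\theta)=\sin(k\theta_1)\prod_{a\le d}\Big\{\frac{\sin(\ell\theta_a/2)}{\ell\sin(\theta_a/2)}\Big\}^2.$$
Bernstein's inequality for trigonometric polynomials gives the required derivative bounds. Also $EG^2\le\ell^{-d}\le(\Lambda/k)^d$. For odd $r\le\Lambda/2$, every $\theta_1$-frequency of $G^r$ has modulus at least $k-r(\ell-1)\ge k/2$.

We first show that $U$ carries little information about these frequencies. Given $U_1$, the angle $\theta_1$ is von Mises with centre $\arg U_1$ and concentration $\lambda|U_1|$. Its $l$th Fourier coefficient is $a_le^{\mathrm il\arg U_1}$, where $a_l=a_{-l}$ depends only on $|U_1|$. Shifting the contour of integration by $\mathrm iz$, for $z>0$, gives
$$|a_l|\le\exp\{-lz+\lambda|U_1|(\cosh z-1)\}\qquad(l>0).$$
We have $\lambda|U_1|\le\lambda+\lambda^{1/2}|\xi|$ with $\xi$ standard bivariate normal. Use $2t|\xi|\le4t^2+|\xi|^2/4$ and $Ee^{|\xi|^2/4}=2$ to obtain
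$$Ea_l^2\le2\exp(-2lz+4\lambda\sinh^2z).$$
Choose $e^{2z}=1+v$ with $v=l/(2\lambda)$. Then $4\sinh^2z=v^2/(1+v)\le v\log(1+v)$, so
$$Ea_l^2\le2\{1+l/(2\lambda)\}^{-l/2}\le2e^{-c\Lambda}\qquad(l\ge k/2).$$
The angle $\arg U_1$ is uniform and independent of $|U_1|$. Conditioning also on $\theta_2,\dots,\theta_d$, and using Jensen's inequality and Parseval's identity, we get
$$E\{E(G^r\mid U)^2\}\le2e^{-c\Lambda}EG^2\qquad(r\text{ odd},\ r\le\Lambda/2).\tag{S.11}$$

Let $\mathcal F=(U,(Y_i)_{i\ne j})$. Its joint law with $\theta$ is the same under the two hypotheses. The mutual information between $\theta$ and $(Y_i)_{i\ne j}$, given $U$, is at most $\frac12EG^2\sum_{i\ne j}u_i^2$. Since $|G|\le1$, Pinsker's inequality gives
$$E\{E(G^r\mid\mathcal F)-E(G^r\mid U)\}^2\le Ck^{-2}1(J>1)\,EG^2.\tag{S.12}$$

Given $\mathcal F$, the two densities of $Y_j$ relative to the standard normal law are
$$f_\pm(z)=E\{\exp(\pm u_jGz-u_j^2G^2/2)\mid\mathcal F\}.$$
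Their sum is at least $2e^{-1/2}>1$. The squared Hellinger distance is therefore at most the mean squared Gaussian $\mathcal L^2$ norm of $f_+-f_-$. By the Hermite expansion, this equals
$$4\sum_{r\text{ odd}}\frac{u_j^{2r}}{r!}E\{E(G^r\mid\mathcal F)^2\}.$$
Apply (S.11) and (S.12) for $r\le\Lambda/2$. For the other terms, use $EG^{2r}\le EG^2$ and $\sum_{r>\Lambda/2}1/r!\le Ce^{-\Lambda/2}$. Averaging over the times yields, for a constant $c_3>0$,
$$H^2\le C\Lambda^d\,\frac{m}{k^{d+2s}J}\,\{e^{-c_3\Lambda}+k^{-2}1(J>1)\}.$$

If $e^{c_3\Lambda/2}\le k^{s/\nu}$, take $J=\lfloor k^{s/\nu}\rfloor$, and note that $k^{-2}\le e^{-c\Lambda}$. Otherwise take $J=1$, and use $e^{-c_3\Lambda}\le k^{-s/\nu}e^{-c_3\Lambda/2}$. In both cases $H^2\le Cmk^{-\gamma}e^{-c\Lambda}$. Since $m<k^2$ implies $S(k)\le2k^\gamma/m$, this is (S.10). ∎

### S.5 Proof of Theorem 3(a)

Enlarge the class of dimension $d$ by dropping the requirement that the support be a manifold. Keep (A1), (A2) and (B4). Replace (B1) by the covering bound stated after (S.1), with centres allowed in $\mathcal H$.

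The ball $\mathcal H$ is compact in $C[0,1]$. By the Prokhorov and Arzelà–Ascoli theorems, the resulting set of laws of $(X,T,\zeta)$ is weakly compact. The variance bound ensures that $E\zeta=0$ passes to limits. Evaluation $(X,T)\mapsto X(T)$ is continuous, so the set $\mathcal P_d$ of laws of a curve's first $\bar d$ times and measurements is also weakly compact.

We claim that $\mathcal P_d$ and $\mathcal P_{d'}$ are disjoint for $d<d'\le\bar d$. By Lemma 5, the law of the data determines $\varphi$ near zero. For almost every $t\in[0,1]^{d'}$, it therefore determines the characteristic function of $X(t)=(X(t_1),\dots,X(t_{d'}))$ near zero. This vector is bounded, so its law is determined. It thus suffices to show that the law of $(T,X(T))$, with $T$ uniform on $[0,1]^{d'}$, is singular in dimension $d$ and not singular in dimension $d'$.

In dimension $d$, take an $r$-net of the support with at most $Cr^{-d}$ elements, and fix $a\in(d/d',1)$. The set
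$$\{(t,z):|z-y(t)|\le r^a\text{ for some net point }y\}$$
has Lebesgue measure at most $Cr^{ad'-d}$. By Markov's inequality it has probability at least $1-d'r^{2-2a}$. Letting $r\to0$ proves singularity.

In dimension $d'$, the bi-Lipschitz Hilbert-valued map $\Psi$ has an injective derivative at almost every $\theta$. At such a point,
$$\int\big(\det[\partial_a\Psi(\theta)(t_b)]_{a,b\le d'}\big)^2dt=d'!\,\det[\langle\partial_a\Psi,\partial_b\Psi\rangle]_{a,b\le d'}>0.$$
By Fubini's theorem, for almost every $t$ the map $\theta\mapsto\Psi(\theta)(t)$ belongs to the Sobolev space $W^{1,2}$, with these partial derivatives. For $t$ in a set of positive measure, its Jacobian is nonzero on a set of positive measure.

A $W^{1,2}$ map agrees with a $C^1$ map, together with its derivative, outside a set of arbitrarily small measure (Evans & Gariepy, 1992, §6.6). The inverse function theorem and (B4) now show that the law of $X(t)$ has a nonzero absolutely continuous part for these $t$. This proves the claim.

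By compactness, there are $\delta>0$ and finitely many continuous functions bounded by 1 such that any two laws from different $\mathcal P_d$ differ by at least $\delta$ in the expectation of one of them. Choose $\hat d$ so that some law in $\mathcal P_{\hat d}$ matches all the corresponding sample means within $\delta/3$, and arbitrarily if there is none. Hoeffding's inequality gives $\operatorname{pr}(\hat d\ne d)\le Ce^{-cn}$. ∎
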